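# Fast-rate aggregation and sparse regret bounds with sublinear memory for oblivious losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex prediction by a randomized learner that cannot store one number per expert or per coordinate. The losses are oblivious: they are arbitrary, but independent of the learner's coins. For $K$ experts with bounded exp-concave losses and any $S\le K$, we obtain average regret $\tilde O(K/(ST))$ using $\tilde O(S)$ bits of memory and $\tilde O(S)$ loss queries per round. Earlier algorithms with this memory guarantee the slow rate $\tilde O(\sqrt{K/(ST)})$. For Lipschitz losses, the result extends to a high-probability quantile bound under weak exp-concavity. We then consider losses on $[-1,1]^d$ with bounded partial derivatives, whose risks are smooth and strongly convex with condition number $\kappa$. There, $\tilde O(\kappa S)$ bits give expected average regret $\tilde O(sd/(ST))$ against any parameter with $s\le S\le d$ non-zero coordinates. These trade-offs are optimal up to logarithmic factors, the last one for bounded $\kappa$ and long enough horizons.

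## 1. Introduction

A learner faces random convex losses $\ell_1,\dots,\ell_T$, where $T\ge2$ is known. In round $t$ it chooses $\hat\theta_t$ and may then query $\ell_t$. Its performance against a parameter $\theta$ is the average excess risk
$$
R_T(\theta):=\frac1T\sum_{t=1}^T \mathbb E_{t-1}\big[\ell_t(\hat\theta_t)-\ell_t(\theta)\big],
$$
where $\mathbb E_{t-1}$ conditions on the past data and on the learner's coins. For deterministic losses this is the usual average regret. Throughout, the losses are *oblivious*, meaning that their joint law is arbitrary but they are independent of the coins.

Gaillard and Wintenberger [8] ask which fast rates on $R_T$ can be reached efficiently, first on a set of $K$ parameters and then for sparse parameters in dimension $d$. Their algorithms keep a weight for every expert or coordinate, although the comparator has a much shorter description. We ask whether fast rates survive with far less memory.

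Memory is the number of bits stored, and past losses cannot be queried again. The reference parameters and known constants are read-only inputs. Our predictions are short lists of indices and coefficients. The symbol $\lesssim$ hides universal constants, and $\tilde O$ also hides powers of logarithms of $K,d,T,S,\kappa$ and $1/\delta$.

**Related work.** With memory linear in $K$, exponential weights have average regret $O((\ln K)/T)$ for exp-concave losses [21]. The algorithms BOA [22] and Squint [13] achieve such rates with high probability and with quantile guarantees, under a weak form of exp-concavity [8]. Saad and Blanchard [17] keep a fast rate while observing few experts per round, but they store statistics for all of them.

Srinivas, Woodruff, Xu and Zhou [19] began the study of memory bounds for experts with linear losses. Peng and Zhang [16] obtained vanishing average regret with sublinear memory on oblivious sequences. Peng and Rubinstein [15] then reached the nearly optimal rate $\tilde O(\sqrt{K/(ST)})$. They also showed that an adaptive adversary forces about $\sqrt K$ bits, so obliviousness cannot simply be dropped. Later work treats intervals, limited queries and bandit feedback [5, 6]. These bounds do not exploit curvature, and we know of no earlier $1/T$ rate for arbitrary exp-concave sequences with sublinear memory.

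For i.i.d. data, memory lower bounds are due to Shamir [18] and to Steinhardt and Duchi [20]. The latter show that $s$-sparse regression with $b$ bits needs $\Omega(sd/(b\varepsilon))$ samples for accuracy $\varepsilon$. Their algorithm uses $\tilde O(sd/(b\varepsilon^2))$ samples.

**Contributions and outline.** Section 2 treats finite sets. Its main tool is a procedure that maintains a small pool of experts (Theorem 2.1). Sampling and evicting experts is the approach of [19, 16, 15], and stacking learners appears in [16]. The usual difficulty is that a sampled expert changes the standard by which it and the others are evicted. Here each layer evicts only by comparison with a baseline computed by the lower layers, so its samples survive independently. A potential argument shows that polylogarithmically many layers suffice.

Section 3 applies the procedure to sparse parameters, and Section 4 gives lower bounds. All proofs are in the appendix. For oblivious losses, we obtain:

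- cumulative regret $\tilde O(K/(\alpha S))$ on every time interval, for $\alpha$-exp-concave losses of range at most $1/\alpha$, with $\tilde O(S)$ bits and $S\le K$ (Theorem 2.2). This implies the rate of [15] up to logarithms.
- a bounded-memory version of the high-probability quantile bound of [8], under their assumptions, using loss values instead of gradients (Theorem 2.3).
- a fast sparse rate for smooth and strongly convex risks on the cube (Theorem 3.2), and for regression with a well-conditioned sub-Gaussian design and arbitrary bounded responses (Corollary 3.3).
- lower bounds for Theorems 2.2, 2.3 and 3.2, valid even for i.i.d. losses and unlimited computation (Theorem 4.1).

## 2. Finite sets of experts

Fix a positive prior $\pi_0$ on $\{1,\dots,K\}$, which the learner accesses only by sampling. Fix also an integer $S\ge1$ and $\delta\in(0,1)$. For a distribution $\pi$ on the experts, set
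$$
J:=\lceil\log_2T\rceil+1,\qquad \Gamma:=\ln\frac{4ST}{\delta},\qquad
\mathcal C_S(\pi):=\Gamma^3\Big(\Gamma+\frac1S\max_k\frac{\pi_k}{\pi_{0,k}}\Big).
$$
If $\pi_0$ is uniform and $\pi$ is uniform on $M$ experts, then $\mathcal C_S(\pi)=\tilde O(1+K/(MS))$. For a sequence $x$, we write $x(r,t]:=x_{r+1}+\dots+x_t$.

### 2.1. Selecting a small pool

In this subsection $T=2^{J-1}$, which can be arranged by appending rounds with zero gains. An interval $(t_0,t_1]\subseteq(0,T]$ is *dyadic* if its length is a power of two dividing $t_0$.

A *trial* is a pair $e=((t_0,t_1],k)$ of a dyadic interval and an expert. It has gains $x^e_t\in[-1,1]$ for all $t>t_0$, fixed in advance. The learner observes them for as long as it keeps the trial. Each expert $k$ also has a target sequence $x^k_t\in[-1,1]$. We assume that, for some $\Delta\ge0$,
$$
x^e(r,t]\ \ge\ x^k(r,t]-\Delta\qquad\text{for all } e=((t_0,t_1],k)\text{ and } t_0\le r\le t\le T. \tag{1}
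$$
For ordinary experts, $x^e_t=x^k_t$ and $\Delta=0$. In Section 3, a trial is a learning algorithm started at time $t_0$.

The *pool* consists of $m$ slots, each of which is empty or holds a trial. A *schedule* on $(r,t]$ is a family of disjoint subintervals, called segments. Each segment is assigned to a slot that holds one trial throughout the segment. Given an integer fee $\lambda\ge1$, the *value* of a schedule is the total gain of its segments minus $\lambda$ per segment. Let $V(r,t)\ge0$ be the largest value of a schedule on $(r,t]$. We want a pool for which $V$ competes with every expert.

> **Algorithm 1: layered pool.**
>
> **Parameters.** Let $\Phi_l:=2TJ(1-\frac1{2J})^l$ and $n:=\min\{l:\Phi_l\le1/S\}$. Let $\omega:=\lceil\ln(nT(J+1)/\delta)\rceil$ and $\Lambda:=n\lambda$. Let $\nu_l$ be the smallest number $2^i$, $i\in\mathbb Z$, that is at least $2J^2\omega/\Phi_{l-1}$. Layer $l\in\{1,\dots,n\}$ has $J\lceil\nu_l\rceil+9J^2\omega$ slots. Set $y^0_t:=0$.
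>
> **Before round $t$.** For each dyadic interval $(t-1,t_1]$, layer $l$ draws $\nu_l$ independent experts from $\pi_0$. If $\nu_l<1$, it draws one expert with probability $\nu_l$. Each resulting trial takes a free slot, if there is one, with counters $c=D=0$.
>
> **After round $t$.** For $l=1,\dots,n$, using only the trials held by layer $l$:
>
> 1. Set $y^l_t:=\max\{y^{l-1}_t,\ \max_e(c_e+x^e_t-\Lambda)\}$.
> 2. Update $c_e\leftarrow(c_e+x_t^e-y_t^l)_+$.
> 3. Update $D_e\leftarrow(D_e)_++x^e_t-y^{l-1}_t$ if $t\le t_1$, and $D_e\leftarrow D_e+x^e_t-y^{l-1}_t$ otherwise.
> 4. Evict $e$ if $t\ge t_1$ and $D_e<\Lambda+1$.

A trial is thus kept during its dyadic interval, and afterwards only while it stays well ahead of the baseline $y^{l-1}$. The new baseline $y^l$ is raised just enough that no held trial gains more than $\Lambda$ on it. The counter $c_e$ is Page's cumulative sum statistic [14].

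**Theorem 2.1.** *Assume (1). Algorithm 1 has $n\lesssim\Gamma^2$ layers and $m\lesssim S\Gamma^5$ slots, and neither number depends on $\lambda$. Let $H:=n\lambda+\Delta+1$. With probability at least $1-\delta$, for all $0\le r<t\le T$ and all distributions $\pi$,*
$$
\mathbb E_{k\sim\pi}\,x^k(r,t]\ \le\ V(r,t)+H\Big(J+1+\frac1S\max_k\frac{\pi_k}{\pi_{0,k}}\Big).
$$

*Sketch of proof.* Fix $t$ and consider all trials, drawn or not, that would still be alive against $y^{l-1}$. Group them by the order of magnitude of their lead. Within a group, a drawn trial raises the baseline by half the lead of every trial whose lead started earlier. Only the few most recent trials escape. The prior mass of living trials therefore shrinks from layer to layer, and the next layer can sample more intensively without overflowing. At the top this mass is at most $1/S$, whereas an expert far ahead of the baseline would own many living trials. See Appendix A.1.

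### 2.2. Fast rate for exp-concave losses

Running Fixed Share [11] on the slots earns almost the value of the best schedule. We add a default action $0$ with gain $x^0_t=0$.

**Theorem 2.2.** *Let the gains $x^k_t\in[-1,1]$ be fixed in advance. There is an algorithm that uses $\tilde O(S)$ bits, and $\tilde O(S)$ queries and operations per round, with the following guarantee. Before round $t$ it outputs a distribution $p_t$ on $\{0,\dots,K\}$ with support of size $\tilde O(S)$. Let $g_t:=\ln\sum_kp_{t,k}e^{x^k_t}$. Then $g(0,T]\ge-1$ always. With probability at least $1-\delta$, for all $r<t$ and all distributions $\pi$ on $\{1,\dots,K\}$,*
$$
\mathbb E_{k\sim\pi}\,x^k(r,t]-g(r,t]\ \lesssim\ \mathcal C_S(\pi). \tag{2}
$$

*In particular, let the experts give oblivious forecasts $f_{t,k}$ in a convex set. Suppose that $e^{-\alpha\ell_t}$ is concave and $|\ell_t(f_{t,k})-\ell_t(f_{t,1})|\le1/\alpha$. Then a convex combination $\hat f_t$ of $\tilde O(S)$ forecasts satisfies, with the same probability and for all $r,t,\pi$,*
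$$
\sum_{\tau=r+1}^t\Big(\ell_\tau(\hat f_\tau)-\mathbb E_{k\sim\pi}\,\ell_\tau(f_{\tau,k})\Big)\ \lesssim\ \frac{\mathcal C_S(\pi)}{\alpha}.
$$

For bounded losses, the range condition holds after decreasing $\alpha$. With $S=1$, polylogarithmic memory already gives cumulative regret $\tilde O(K/\alpha)$, which is polylogarithmic in $T$.

**Remark 2.1 (linear losses).** Let $\ell_{t,k}\in[0,1]$ and $\eta\in(0,1]$. Apply (2) to $x^k_t=\eta(\ell_{t,1}-\ell_{t,k})$ with a uniform prior, and give the default's weight to expert 1. We have $-\ln\sum_kp_ke^{-\eta\ell_k}\ge\frac{\eta}{1+\eta}\sum_kp_k\ell_k$. So if some expert has total loss at most a known $L^*$, tuning $\eta$ gives cumulative regret $\tilde O(\sqrt{KL^*/S}+K/S)$ for $S\le K$. The case $L^*=T$ is the rate of [15].

### 2.3. High-probability quantile bound under weak exp-concavity

Let $\theta_1,\dots,\theta_K$ lie in the unit $\ell_1$-ball $\mathcal B_1$. We use the two assumptions of [8].

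**(A1)** The losses are convex, with subgradients satisfying $\|\nabla\ell_t\|_\infty\le G$ on $\mathcal B_1$.

**(A2)** For some $\alpha>0$ and $\beta\in(0,1]$, almost surely, for all $t$ and all $\theta,\theta'\in\mathcal B_1$,
$$
\mathbb E_{t-1}[\ell_t(\theta)-\ell_t(\theta')]\le\mathbb E_{t-1}\big[W-(\alpha W^2)^{1/\beta}\big],\qquad W:=\nabla\ell_t(\theta)^\top(\theta-\theta').
$$

**Theorem 2.3.** *Assume oblivious losses satisfying (A1) and (A2). There is an algorithm, which does not know $\alpha$ or $\beta$, that uses $\tilde O(S)$ bits and $\tilde O(S)$ loss values per round, and predicts convex combinations of $\tilde O(S)$ of the $\theta_k$. With probability at least $1-\delta$, for all distributions $\pi$,*
$$
\mathbb E_{k\sim\pi}[R_T(\theta_k)]\ \lesssim\ \Big(\frac{\mathcal C_S(\pi)}{\alpha T}\Big)^{\frac1{2-\beta}}+\frac{G\,\mathcal C_S(\pi)}T .
$$
*Under (A1) alone, the bound holds with $\beta=0$ and $\alpha=G^{-2}$.*

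In [8, Theorem 2.1], the complexity term is the Kullback–Leibler divergence, which equals $\ln(K/M)$ for $M$ good experts. With limited memory it becomes $\tilde O(1+K/(MS))$. Section 4 shows that this polynomial dependence is necessary.

We cannot linearize the loss at the final prediction, as BOA does, because that gradient depends on all the learner's coins. Instead we stack copies of Theorem 2.2. Each copy aggregates the midpoints between the experts and the prediction of the copy below it. The use of such intermediate points for high-probability bounds comes from [3, 12], and the stacking is a form of online boosting [4].

## 3. Online optimization against sparse parameters

Treating each sparse vector as an expert would give a bound growing like $d^s$. We instead give each group of coordinates its own pool. In this section, predictions and comparators lie in $[-1,1]^d$, and $1\le S\le d$.

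### 3.1. Warmup: separable quadratic losses

**Proposition 3.1.** *Let $0<\mu\le G$, and let $q_t(v)=h_t^\top v+\frac\mu2\|v\|_2^2$ with $\|h_t\|_\infty\le2G$ be fixed in advance. There is an algorithm that uses $\tilde O(S)$ bits, reads $\tilde O(S)$ entries of each $h_t$, and predicts $\tilde O(S)$-sparse points $v_t\in[-1,1]^d$. For each $s\in\{1,\dots,S\}$ and each fixed $\theta\in[-1,1]^d$ with $\|\theta\|_0\le s$, with probability at least $1-\delta$,*
$$
\sum_{t=1}^T\big(q_t(v_t)-q_t(\theta)\big)\ \le\ \tilde O\Big(\frac{G^2}{\mu}\,\frac{sd}{S}\Big).
$$

The algorithm hashes the coordinates into $O(S)$ buckets and runs Algorithm 1 in each. A bucket either recovers the gain of its relevant coordinate or earns as much from other coordinates. Stacking independent copies removes the effect of collisions.

### 3.2. Fast-rate sparsity bound for smooth and strongly convex risks

Write $\bar\ell_t:=\mathbb E_{t-1}[\ell_t]$.

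**(A3)** The losses are differentiable, with $\|\nabla\ell_t\|_\infty\le G$ on $[-1,1]^d$. For known $0<\mu\le L$ and all $\theta,\theta'\in[-1,1]^d$,
$$
\frac\mu2\|\theta'-\theta\|_2^2\ \le\ \bar\ell_t(\theta')-\bar\ell_t(\theta)-\nabla\bar\ell_t(\theta)^\top(\theta'-\theta)\ \le\ \frac L2\|\theta'-\theta\|_2^2 .
$$

**Theorem 3.2.** *Assume oblivious losses satisfying (A3), and let $\kappa=L/\mu$. There is an algorithm that uses $\tilde O(\kappa S)$ bits and $\tilde O(\kappa S)$ partial derivatives per round, with the following guarantee. For all $s\in\{1,\dots,S\}$ and all $\theta\in[-1,1]^d$ with $\|\theta\|_0\le s$,*
$$
\mathbb E[R_T(\theta)]\ \le\ \tilde O\Big(\frac{G^2}{\mu}\,\frac{sd}{ST}\Big).
$$
*For deterministic losses, the bound holds for $R_T(\theta)$ with probability at least $1-\delta$, simultaneously for all such $s$ and $\theta$.*

The proof uses (A3) only at $\tilde O(\kappa S)$-sparse points. For comparison, the algorithm BOA+ of [8] has average regret $\tilde O(G^2\sqrt{sd}/(\mu T))$ with memory at least $d$. Theorem 3.2 reaches that rate once $S\ge\sqrt{sd}$. However, BOA+ needs no smoothness, and its predictions stay in an $\ell_1$-ball.

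**Corollary 3.3.** *Let $\ell_t(\theta)=\frac12(Y_t-X_t^\top\theta)^2$ be oblivious, with $|Y_t|\le1$. Suppose that $\mathbb E_{t-1}[e^{w^\top X_t}]\le e^{\|w\|_2^2/2}$ for all $w$, and that $\mathbb E_{t-1}[X_tX_t^\top]\succeq\mu I$ for a known $\mu>0$. Then an algorithm with $\tilde O(S/\mu)$ bits achieves*
$$
\mathbb E[R_T(\theta)]\le\tilde O\Big(\frac{sd}{\mu^2ST}\Big)
$$
*for all $s\in\{1,\dots,S\}$ and all $s$-sparse $\theta\in[-1,1]^d$.*

No model relates $Y_t$ to $X_t$. For constant $\mu$, excess risk $\varepsilon$ is reached after $\tilde O(sd/(S\varepsilon))$ rounds, which has the form of the lower bound of [20].

## 4. Lower bounds

A *$b$-bit learner* carries $b\ge1$ bits from one round to the next. It knows $t$ and has free access to an infinite random string. Within a round it reads the whole loss and computes without restriction. Its predictions may be dense.

**Theorem 4.1.** *There are constants $c>0$ and $c_\beta>0$, the latter depending only on $\beta$, such that the following holds.*

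*(i) Let $\beta\in(0,1]$ and $K\ge3M$, and fix $b$ and $T$. There is a list of $K$ points of $\mathcal B_1$, in a suitable dimension, with the following property. For every $b$-bit learner predicting in $\mathcal B_1$, there are i.i.d. losses satisfying (A1) and (A2) with $G=2$ and $\alpha=1/64$ such that, for at least $M$ indices $k$,*
$$
\mathbb E[R_T(\theta_k)]\ \ge\ c_\beta\min\Big\{1,\frac{K}{MbT}\Big\}^{\frac1{2-\beta}} .
$$
*For $\beta=1$, these are bounded square losses.*

*(ii) Let $1\le s\le d/2$ and $0<\mu\le G/2$. For every $b$-bit learner, there are i.i.d. losses satisfying (A3) with $L=\mu$, and an $s$-sparse $\theta\in[-1,1]^d$, such that*
$$
\mathbb E[R_T(\theta)]\ \ge\ c\,\min\Big\{\mu s,\ \frac{G^2}{\mu}\,\frac{sd}{bT}\Big\}.
$$

Thus the dependence on $K,M,S,T$ in Theorems 2.2 and 2.3 is optimal up to logarithms when $S\le K/M\le ST$. Theorem 3.2 is optimal up to logarithms when $\kappa$ is bounded and $T\ge G^2d/(\mu^2S)$. The proof adapts the information arguments of [18, 20, 1].

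## Conclusion

For oblivious losses, fast rates do not require a weight for every expert or coordinate. Up to logarithms, the product of memory and cumulative regret is $K$ for exp-concave aggregation, and $sd$ for well-conditioned sparse prediction when the memory exceeds $s$. We have not optimized the logarithmic factors. In the sparse case, we leave open whether smoothness and the factor $\kappa$ are necessary, and whether the predictions can be kept in the $\ell_1$-ball.

## Appendix A. Proofs

We first count stored numbers and use exact arithmetic. Appendix A.7 shows that logarithmically many bits per number suffice.

### A.1. Proof of Theorem 2.1

We have $n\le\lceil2J\ln(2TJS)\rceil\lesssim\Gamma^2$ and $\omega\lesssim\Gamma$. Since $\Phi_{n-1}>1/S$ and $\nu_l\le4J^2\omega/\Phi_{l-1}$, a geometric sum gives $\sum_l\nu_l\le8J^3\omega S$. Hence $m\lesssim nJ^2\omega+J^4\omega S\lesssim S\Gamma^5$.

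By construction, $y^l_t\ge y_t^{l-1}\ge0$ and every counter $c_e$ stays in $[0,\Lambda]$. Iterating the update of $c_e$ gives
$$
y^l(r,t]\ \ge\ x^e(r,t]-\Lambda\qquad\text{whenever layer $l$ holds $e$ throughout }(r,t]. \tag{3}
$$

**Part 1: schedules attain the baselines.** We show that
$$
V(r,t)\ \ge\ y^l(r,t]-l\lambda\qquad\text{for all } 0\le l\le n \text{ and } r\le t. \tag{4}
$$
We use induction on $l$, and for fixed $l$ induction on $t-r$. Schedules can be concatenated, so $V$ is superadditive. The case $l=0$ is trivial. If $y^l=y^{l-1}$ on $(r,t]$, the claim follows from the one for $l-1$.

Otherwise, let $t'$ be the last round of $(r,t]$ with $y^l_{t'}>y^{l-1}_{t'}$. The claim for $l-1$ gives
$$
V(t',t)\ge y^l(t',t]-(l-1)\lambda .
$$
Some trial $e$ of layer $l$ has $c_e(t')=\Lambda$, where $c_e(\tau)$ is its counter after round $\tau$. Let $r'<t'$ be the last time at which this counter was zero, counting its starting time. The positive part in the update is inactive on $(r',t']$. Therefore
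$$
(x^e-y^l)(\tau,t']=\Lambda-c_e(\tau)\ge0\qquad\text{for } r'\le\tau\le t'.
$$

If $r'\le r$, the segment $(r,t']$ has value at least $y^l(r,t']-\lambda$, and (4) follows.

If $r'>r$, the segment $(r',t']$ has value $y^l(r',t']+\Lambda-\lambda$. Since $\Lambda\ge l\lambda$, we get $V(r',t)\ge y^l(r',t]$. Adding (4) for the shorter interval $(r,r']$ completes the induction.

**Part 2: the potential decreases.** For every trial $e=((t_0,t_1],k)$, drawn or not, and every $t\ge t_1$, define the lead
$$
D^l_t(e):=\max_{t_0\le r<t_1}(x^e-y^l)(r,t].
$$
For $t\ge t_1$, the counter $D_e$ of layer $l$ equals $D^{l-1}_t(e)$.

Call $e$ *$l$-alive at $t$* if $t\ge t_1$ and $D^l_\tau(e)\ge\Lambda+1$ for all $\tau\in[t_1,t]$. In that case, its *$l$-rank at $t$* is the integer $j\ge1$ such that
$$
2^{j-1}\le D^l_t(e)-\Lambda<2^j .
$$
All other trials have rank $0$. Ranks are at most $J$ because $D^l_t(e)\le T$. They do not increase with $l$ because $y^l\ge y^{l-1}$.

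Give the trial $(I,k)$ the mass $\pi_{0,k}$. Let $\Psi^l_t$ be the sum over all trials of mass times $l$-rank at $t$. We prove by induction that, with probability at least $1-l\delta/n$,
$$
\Psi^l_t\le\Phi_l\qquad\text{for all } t\le T. \tag{5}
$$
There are fewer than $2T$ dyadic intervals, so (5) holds for $l=0$.

Condition on all the coins of layers $1,\dots,l-1$, and assume (5) for $l-1$. The whole sequence $y^{l-1}$ and all $(l-1)$-ranks are now fixed, while the draws of layer $l$ remain independent. The number $N$ of these draws that fall in a fixed set of trials of mass $w$ is a sum of independent Bernoulli variables, with mean $\nu_lw$. Consequently
$$
\mathbb P(N=0)\le e^{-\nu_lw},\qquad \mathbb P(N\ge2\nu_lw+\omega)\le e^{-\omega}. \tag{6}
$$
The second bound follows from $\mathbb E[e^N]\le e^{(e-1)\nu_lw}$.

*No overflow.* The trials that are $(l-1)$-alive at $t$ have mass at most $\Phi_{l-1}$. By (6), at most $9J^2\omega$ draws fall among them, except with probability $e^{-\omega}$. A trial needs a slot in round $t$ only if its interval contains $t$ or it is alive at $t-1$. At most $J\lceil\nu_l\rceil$ draws are of the first kind. So if the bound $9J^2\omega$ holds at every time, every draw finds a slot.

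*Ranks drop.* Fix $t$ and $j\ge1$, and consider the trials whose $(l-1)$-rank at $t$ is $j$. For each of them, let $r(e)$ be the largest $r\in[t_0,t_1)$ such that
$$
(x^e-y^{l-1})(r,t]\ge\Lambda+2^{j-1}.
$$
Order these trials by decreasing $r(e)$, breaking ties in a fixed way.

Suppose that one of them, $e'$, is drawn and that there is no overflow. Since $e'$ is alive at $t$, it is held throughout $(r(e'),t]$. Then (3) gives
$$
(y^l-y^{l-1})(r(e'),t]\ \ge\ 2^{j-1}.
$$
Let $e=((t_0,t_1],k)$ be $e'$ or any later trial in the order, and let $r\in[t_0,t_1)$.

- If $r\le r(e)$, then $r\le r(e')$, so $(x^e-y^l)(r,t]<\Lambda+2^j-2^{j-1}$.
- If $r>r(e)$, then $(x^e-y^l)(r,t]\le(x^e-y^{l-1})(r,t]<\Lambda+2^{j-1}$.

Hence the $l$-rank of $e$ at $t$ is at most $j-1$.

Only the trials that precede the first drawn one can therefore keep rank $j$. Their mass is below $\omega/\nu_l$, except with probability $e^{-\omega}$. To see this, apply (6) to the shortest initial part of the order that has mass at least $\omega/\nu_l$. If no such part exists, there is nothing to prove.

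We have used at most $T(J+1)$ events, whose total failure probability is at most $\delta/n$. When they all hold, the living trials, whose mass is at least $\Psi_t^{l-1}/J$, each lose a rank, apart from a mass of at most $J\omega/\nu_l$. Thus
$$
\Psi^l_t\le\Big(1-\frac1J\Big)\Psi^{l-1}_t+\frac{J\omega}{\nu_l}\le\Big(1-\frac1J\Big)\Phi_{l-1}+\frac{\Phi_{l-1}}{2J}=\Phi_l .
$$

**Part 3: from the potential to the regret.** Assume (5) for $l=n$, and fix $t$ and $k$. For $0\le r\le t$, set
$$
F(r):=(x^k-y^n)(0,r],\qquad f(r):=\min_{r\le\tau\le t}F(\tau).
$$
The function $f$ is nondecreasing, and $f(r)-f(r-1)\le(F(r)-F(r-1))_+\le1$. Call a dyadic interval $(t_0,t_1]\subseteq(0,t]$ *heavy* if $f(t_1)-f(t_0)\ge H$. Let $N_k$ be the number of heavy intervals.

For a heavy interval, $f(t_0)=F(r)$ for some $r\in[t_0,t_1)$. Then $F(\tau)-F(r)\ge H$ for all $\tau\in[t_1,t]$. By (1), the trial $((t_0,t_1],k)$ is $n$-alive at $t$. Therefore
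$$
\sum_k\pi_{0,k}N_k\le\Psi^n_t\le1/S .
$$

Partition $(0,t]$ into at most $J$ dyadic intervals, and halve heavy intervals until none remains. This is possible because $H>1$, so unit intervals are not heavy. The result has at most $J+N_k$ intervals. Hence, for all $r<t$,
$$
F(t)-F(r)\le f(t)-f(0)\le H(J+N_k).
$$
Together with (4), this gives $x^k(r,t]\le V(r,t)+H(J+1+N_k)$. Averaging over $k\sim\pi$ concludes the proof. ∎

### A.2. Proof of Theorem 2.2

We use the following form of Fixed Share [11]. Actions $0,\dots,m$ have gains $z^i_t$, with $z_t^0=0$. For $\zeta\in(0,1/4]$, set
$$
w_{1,i}=(1-\zeta)\mathbf 1_{i=0}+\frac{\zeta}{m+1},\qquad g_t=\ln\sum_iw_{t,i}e^{z^i_t},\qquad w_{t+1,i}=(1-\zeta)w_{t,i}e^{z^i_t-g_t}+\frac\zeta{m+1}.
$$

**Lemma A.1.** *Let $\lambda=\lceil2\ln(2(m+1)/\zeta)\rceil$. For every action $i$ and all $r<t$,*
$$
g(r,t]\ge z^i(r,t]-\lambda/2-2\zeta(t-r).
$$
*If a schedule on $(r,t]$ has value $v$ with fee $\lambda$, then $g(r,t]\ge v-\lambda/2-2\zeta(t-r)$. When $r=0$, we also have $g(0,t]\ge v-4\zeta t$.*

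*Proof.* The weights are probability vectors satisfying
$$
w_{t,i}\ge e^{-\lambda/2},\qquad w_{1,0}\ge e^{-2\zeta},\qquad w_{t+1,i}\ge e^{-2\zeta}w_{t,i}e^{z^i_t-g_t}. \tag{7}
$$
Iterating the last inequality and using $w_{t+1,i}\le1$ gives
$$
g(r,t]\ge z^i(r,t]+\ln w_{r+1,i}-2\zeta(t-r).
$$
This proves the first claim. Now apply the same inequality to each segment of a schedule, and with $i=0$ to each gap. A segment and the gap after it cost at most $\lambda$ together. An initial gap costs at most $\lambda/2$, and at most $2\zeta$ if $r=0$. ∎

Run Algorithm 1 with this $\lambda$ and $\zeta=1/(4T)$. Run Fixed Share on its slots, where an empty slot acts as the default. Let $p_{t,k}$ be the total weight of the slots holding expert $k$, and give the remaining weight to $0$.

The empty schedule gives $g(0,T]\ge-1$. Since $\lambda\lesssim\Gamma$ and $H\lesssim\Gamma^3$, Theorem 2.1 and Lemma A.1 give (2). Each slot stores $O(1)$ numbers and needs one query per round.

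For the last statement, take
$$
x^k_t=\alpha\big(\ell_t(f_{t,1})-\ell_t(f_{t,k})\big),\qquad \hat f_t=p_{t,0}f_{t,1}+\sum_{k\ge1}p_{t,k}f_{t,k}.
$$
Exp-concavity gives $\alpha(\ell_t(f_{t,1})-\ell_t(\hat f_t))\ge g_t$, and (2) applies. ∎

### A.3. Proof of Theorem 2.3

**The algorithm.** A *stage* with rate $\eta\le1/(4G)$ receives a reference prediction $\bar\theta_t$ in each round. Define
$$
z_{t,k}:=\tfrac12(\bar\theta_t+\theta_k),\qquad U_{t,k}:=\ell_t(\bar\theta_t)-\ell_t(z_{t,k})\in[-G,G].
$$
The stage runs Theorem 2.2 on the gains $x^k_t=\ln(1+\eta U_{t,k})$, with fresh coins and confidence $\delta'=\delta/(3J^2)$. It outputs
$$
\bar\theta'_t=p_{t,0}\bar\theta_t+\sum_{k\ge1}p_{t,k}z_{t,k}.
$$

We chain $J^2$ stages, starting from the constant reference $\theta_1$. For $i=1,\dots,J$ in increasing order, $J$ consecutive stages use the rate $\eta_i=2^{i-J}/(4G)$. The prediction $\hat\theta_t$ is the output of the last stage. Given all the losses and the coins of earlier stages, the gains of a stage are fixed, so Theorem 2.2 applies.

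**One stage.** Let
$$
\mathcal E:=\sum_t\mathbb E_{t-1}\big[\ell_t(\bar\theta_t)-\mathbb E_{k\sim\pi}\ell_t(\theta_k)\big],
$$
and define $\mathcal E'$ in the same way from $\bar\theta'_t$. Convexity gives $e^{g_t}\le1+\eta(\ell_t(\bar\theta_t)-\ell_t(\bar\theta_t'))$. The product $\prod_te^{g_t}/\mathbb E_{t-1}[e^{g_t}]$ has mean one. By Markov's inequality, with probability at least $1-\delta'$,
$$
g(0,T]\le\eta(\mathcal E-\mathcal E')+\ln(1/\delta'). \tag{8}
$$

Similarly, $M_k:=\prod_te^{-x^k_t}/\mathbb E_{t-1}[e^{-x^k_t}]$ has mean one. So $\mathbb E_{k\sim\pi_0}M_k\le1/\delta'$ with probability at least $1-\delta'$. On this event, Jensen's inequality gives, for all $\pi$,
$$
\mathbb E_{k\sim\pi}\ln M_k\le\ln\Big(\frac1{\delta'}\max_k\frac{\pi_k}{\pi_{0,k}}\Big)\lesssim\mathcal C_S(\pi).
$$
Let $\phi(u):=u/(1+u)$. Since $e^{-x^k_t}=1-\phi(\eta U_{t,k})$,
$$
x^k(0,T]\ge\sum_t\mathbb E_{t-1}[\phi(\eta U_{t,k})]-\ln M_k. \tag{9}
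$$

Fix $t,k$ and drop these indices. Put
$$
W:=\nabla\ell_t(z)^\top(z-\theta_k)=\nabla\ell_t(z)^\top(\bar\theta_t-z).
$$
Then $|W|\le G$, and $U\ge W$ by convexity. On $[-\frac14,\frac14]$ we have $\phi'\ge\frac12$ and $\phi(u)\ge u-\frac32u^2$. Hence
$$
\phi(\eta U)\ge\phi(\eta W)+\frac\eta2(U-W)\ge\frac\eta2\big(U+W-3\eta W^2\big).
$$
Applying (A2) to the pair $(z,\theta_k)$ yields
$$
\mathbb E_{t-1}[\phi(\eta U)]\ge\frac\eta2\Big(\mathbb E_{t-1}[\ell_t(\bar\theta_t)-\ell_t(\theta_k)]-\psi(\eta)\Big),\qquad\psi(\eta):=\sup_{0\le v\le G^2}\big(3\eta v-(\alpha v)^{1/\beta}\big).
$$

Combine this with (2), (8) and (9). With $A:=C\,\mathcal C_S(\pi)\ge1$ for a large universal constant $C$,
$$
\mathcal E'\le\tfrac12\mathcal E+\tfrac12T\psi(\eta)+A/\eta. \tag{10}
$$
Also, (8) and $g(0,T]\ge-1$ give
$$
\mathcal E'\le\mathcal E+\big(1+\ln(1/\delta')\big)/\eta. \tag{11}
$$
With probability at least $1-\delta$, both inequalities hold for all stages and all $\pi$.

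**Conclusion.** Fix a rate $\eta=\eta_i$. We always have $\mathcal E\le2GT$. By (10), after the $J$ stages at this rate,
$$
\mathcal E\le G+T\psi(\eta)+2A/\eta .
$$
The later rates increase geometrically. By (11), the later stages add at most $J(1+\ln(1/\delta'))/\eta\le A/\eta$ in total. Since $G\le A/\eta$, we get with $a:=A/T$
$$
\mathbb E_{k\sim\pi}[R_T(\theta_k)]\le\min_{1\le i\le J}\big\{\psi(\eta_i)+4a/\eta_i\big\}.
$$

Let $\varrho:=(a/\alpha)^{1/(2-\beta)}$ and $\eta^*:=\alpha\varrho^{1-\beta}/3=a/(3\varrho)$. For $\eta\le\eta^*$ and $w=(\alpha v)^{1/\beta}$, we have $3\eta v\le\varrho^{1-\beta}w^\beta\le\varrho+w$. So $\psi(\eta)\le\varrho$. There are three cases.

- If $\eta^*\ge\eta_J$, the rate $\eta_J$ gives the bound $\varrho+16Ga$.
- If $\eta_1\le\eta^*<\eta_J$, a rate in $[\eta^*/2,\eta^*]$ gives $25\varrho$.
- If $\eta^*<\eta_1\le1/(4GT)$, then $\varrho\ge G$, and the trivial bound $2G$ suffices.

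Without (A2), convexity gives the same inequalities with $\psi(\eta)=3\eta G^2$. This is at most $\varrho$ for $\eta\le\eta^*$ when $\beta=0$ and $\alpha=G^{-2}$. ∎

### A.4. Proof of Proposition 3.1

Write $q_{t,j}(a)=h_{t,j}a+\frac\mu2a^2$ and $\eta:=\mu/(9G^2)$. On $[-1,1]$ we have $|q_{t,j}'|\le3G$. So $e^{-\eta q_{t,j}}$ is concave, and the range of $\eta q_{t,j}$ is at most $1$.

**A tracker for one coordinate.** We use the dyadic construction of [10, 7]. Projected gradient descent with step $1/(\mu\tau)$ in its $\tau$-th round has regret at most $\frac{(3G)^2}{2\mu}(1+\ln T)$ on these losses [9, Theorem 1].

From a starting time $t_0$, run $J$ copies, where copy $i\in\{1,\dots,J\}$ restarts at every multiple of $2^{i-1}$. Average their predictions and the point $0$ by Fixed Share, with gains $-\eta q_{t,j}$ and $\zeta=1/(4T)$. Every interval is a disjoint union of at most $2J$ dyadic intervals. By Lemma A.1 and exp-concavity, the resulting predictions $a_t$ satisfy
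$$
\eta\sum_{\tau=r+1}^t\big(q_{\tau,j}(a_\tau)-q_{\tau,j}(a)\big)\le\Delta\qquad\text{for all } t_0\le r\le t \text{ and } a\in[-1,1], \tag{12}
$$
with $\Delta\lesssim J^2$. The tracker is deterministic and stores $O(J)$ numbers.

**One stage.** Let $B\in[4S,8S)$ be a power of two, and let $d'$ be the least power of two that is at least $\max\{d,B\}$. Add dummy coordinates with $h_{t,j}=0$, which will stay at zero. We chain $P:=\lceil4\ln(2dT/\delta)\rceil$ stages with independent coins, starting from the zero sequence. A stage turns a reference sequence $v_t$ into a sequence $v'_t$ in three steps.

*Buckets.* Identify the coordinates with pairs $(i,i')\in\mathbb F_2^{\log_2B}\times\mathbb F_2^{\log_2(d'/B)}$. Draw a uniform binary matrix $\mathsf M$, and put $(i,i')$ in bucket $i+\mathsf Mi'$. Two distinct coordinates share a bucket with probability at most $1/B$. Each bucket has $d'/B\le d/S$ coordinates and is sampled uniformly by drawing $i'$.

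*Pools.* In each bucket, run Algorithm 1 with memory parameter $1$, the uniform prior and confidence $\delta/(2PB)$. Take the fee $\lambda$ of Lemma A.1 with $\zeta=1/(4Td'P)$. A trial of coordinate $j$ runs a tracker from the start of its interval. Its gains are
$$
x^e_t=\eta\big(q_{t,j}(v_{t,j})-q_{t,j}(a_t)\big).
$$
These gains do not depend on the coins of the pool. By (12), condition (1) holds for the targets $x^j_t=\eta(q_{t,j}(v_{t,j})-q_{t,j}(\theta_j))$.

*Predictions.* When coordinate $j$ enters the pool, start a copy of Fixed Share for it on the slots of its bucket. A slot holding a trial of $j$ proposes that tracker's prediction. All other actions propose $v_{t,j}$ and have gain zero. Let $v'_{t,j}$ be the weighted mean of the proposals. Discard this copy when the last trial of $j$ is evicted. For coordinates outside the pool, set $v'_{t,j}=v_{t,j}$.

Each bucket stores polylogarithmically many numbers and changes polylogarithmically many coordinates. This gives the resource bounds.

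**Gain of a stage.** Let $\rho_j:=x^j(0,T]$ be the scaled regret of the reference on coordinate $j$. Let $\rho'_j$ be that of the output, and let $\rho,\rho'$ be their sums over $j$. Put $A:=H(J+1+d/S)=\tilde O(d/S)$. By Theorem 2.1, with probability at least $1-\delta/2$, every bucket of every stage satisfies
$$
V(0,T)\ge\max_{j\text{ in the bucket}}(\rho_j-A)_+. \tag{13}
$$

Any segment that uses coordinate $j$ lies within the lifetime of one copy of Fixed Share for $j$. Apply the last claim of Lemma A.1 to each such copy, together with exp-concavity. For every schedule, $\rho_j-\rho'_j$ is then at least the value of its segments that use $j$, minus $4\zeta T$. The empty schedule and the optimal schedules give, respectively,
$$
\rho'_j\le\rho_j+\frac1{d'P},\qquad\rho'\le\rho-\sum_{\text{buckets}}V(0,T)+\frac1P. \tag{14}
$$

**Conclusion.** Let $Z$ be the support of $\theta$. Initially $\rho_j=0$ for $j\notin Z$. By (14), $\sum_{j\notin Z}\rho_j\le1$ at every stage. Therefore
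$$
\Sigma:=\sum_{j\in Z}(\rho_j-A)_+\ \ge\ \rho-sA-1=:u .
$$

Call a stage *lucky* if the elements of $Z$ that share their bucket with no other element of $Z$ contribute at least half of $\Sigma$. Each element of $Z$ collides with another with probability at most $s/B\le1/4$. By Markov's inequality, a stage is lucky with probability at least $1/2$, given the earlier stages.

By (13) and (14), a lucky stage gives $u'\le u/2+1/P$, and every stage gives $u'\le u+1/P$. Initially $u\le dT$. If $N$ stages are lucky, the final value of $u$ is at most $2^{-N}dT+1$.

Since $\mathbb E[2^{-N}]\le(3/4)^P\le\delta/(2dT)$, we have $2^{-N}dT\le1$ with probability at least $1-\delta/2$. Thus the final $\rho$ is at most $sA+3$ with probability at least $1-\delta$. Dividing by $\eta$ concludes the proof. ∎

### A.5. Proofs of Theorem 3.2 and Corollary 3.3

Applying (A3) at $\pm e_1$, where $e_1$ is the first basis vector, shows that $\mu\le G$. We chain $N=\lceil\kappa\ln T\rceil$ stages with independent coins, starting from the zero sequence. Given the reference $\bar\theta_t$, a stage considers
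$$
Q_t(v):=\nabla\ell_t(\bar\theta_t)^\top(v-\bar\theta_t)+\frac\mu2\|v-\bar\theta_t\|_2^2 .
$$
Up to a constant, this is $q_t$ with $h_t=\nabla\ell_t(\bar\theta_t)-\mu\bar\theta_t$. The stage computes $v_t$ by Proposition 3.1 with confidence $\delta/(NdT)$. It outputs
$$
\bar\theta'_t=\bar\theta_t+(v_t-\bar\theta_t)/\kappa,
$$
which is an online version of the step in [2]. The resources are $N$ times those of Proposition 3.1, and every reference is a combination of the outputs $v_t$ of earlier stages.

Let $\bar Q_t:=\mathbb E_{t-1}[Q_t]$. The two sides of (A3) give
$$
\bar\ell_t(\bar\theta'_t)\le\bar\ell_t(\bar\theta_t)+\frac1\kappa\bar Q_t(v_t),\qquad\bar Q_t(\theta)\le\bar\ell_t(\theta)-\bar\ell_t(\bar\theta_t).
$$
Let $\mathcal E:=\sum_t(\bar\ell_t(\bar\theta_t)-\bar\ell_t(\theta))$, and define $\mathcal E'$ from $\bar\theta'_t$. Then
$$
\mathcal E'\le\Big(1-\frac1\kappa\Big)\mathcal E+\frac1\kappa\sum_t\big(\bar Q_t(v_t)-\bar Q_t(\theta)\big). \tag{15}
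$$

The points $v_t$ and $\bar\theta_t$ are determined by the past and the coins. So the last sum has the same expectation as $\sum_t(Q_t(v_t)-Q_t(\theta))$. Apply Proposition 3.1 conditionally on the losses and the earlier stages, and use the bound $6GdT$ on its failure event. The expectation is at most $\tilde O(G^2sd/(\mu S))$.

Initially $\mathcal E\le GsT$. After $N$ iterations of (15), this term contributes at most $Gs\le G^2s/\mu$. The bound in expectation follows.

For deterministic losses, $\bar Q_t=Q_t$. For each $s\le S$, fix an $s$-sparse minimizer of the cumulative loss on the cube. A union bound over these $S$ comparators and the $N$ stages gives the simultaneous statement. ∎

For Corollary 3.3, the sub-Gaussian condition gives $\mathbb E_{t-1}[X_tX_t^\top]\preceq I$. The curvature inequalities in (A3) thus hold with $L=1$. We change each stage in two ways.

First, we replace its output by $0$ whenever its Euclidean norm exceeds $2/\sqrt\mu$. This does not increase the risk. Indeed, for such a point $w$ we have $\sigma^2:=\mathbb E_{t-1}[(X_t^\top w)^2]\ge4$, and $\bar\ell_t(w)-\bar\ell_t(0)\ge\sigma^2/2-\sigma\ge0$.

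Second, we clip the partial derivatives to $[-G,G]$, where $G=C\ln(dT)/\sqrt\mu$. At a reference of norm at most $2/\sqrt\mu$, the derivative $X_{t,j}(X_t^\top\bar\theta_t-Y_t)$ is a product of two sub-Gaussian variables. It is therefore conditionally sub-exponential with scale $O(1/\sqrt\mu)$. For a large enough $C$, clipping changes its conditional mean by at most $1/(\sqrt\mu\,dT)$. This changes the sum in (15) by at most $2/\sqrt\mu$.

Initially $\mathcal E\le T/2$, and the preceding argument gives the claim. ∎

### A.6. Proof of Theorem 4.1

Let $0<\varepsilon\le1/2$ and $Z\subseteq\{1,\dots,d\}$. Under $\mathbb P_Z$, let $\xi_1,\xi_2,\dots\in\{\pm1\}^d$ be i.i.d. with independent coordinates and mean $\varepsilon\mathbf 1_Z$.

**Lemma A.2.** *Let $1\le s\le d/2$ and $(n-1)\varepsilon^2\le d/(6b)$. Let a $b$-bit learner output a set $\hat Z_t$ before reading $\xi_t$. Then at least one of the following holds:*

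- *some $Z$ of size $s$ has $\mathbb E_Z\sum_{t\le n}|Z\setminus\hat Z_t|\ge sn/4$;*
- *some $Z$ of size $s-1$ has $\mathbb E_Z\sum_{t\le n}|\hat Z_t\setminus Z|\ge sn/4$.*

*Proof.* Fix the random string. Let $W_t$ be the state after round $t$, and let $P_Z$ be the law of $(W_1,\dots,W_{n-1})$. For $|A|=s-1$ and $j\notin A$, put $u_{t,j}:=\mathbb E_A[\xi_{t,j}\mid W_1,\dots,W_t]$, which has mean zero.

Given the earlier states, the likelihood ratio of $W_t$ under $A\cup\{j\}$ with respect to $A$ is $1+\varepsilon u_{t,j}$. Since $-\ln(1+x)\le-x+x^2$ for $x\ge-1/2$, the chain rule gives
$$
\mathrm{KL}(P_A\,\|\,P_{A\cup\{j\}})\le\varepsilon^2\sum_{t<n}\mathbb E_A[u_{t,j}^2].
$$
By Pinsker's inequality, $\mathbb E_A[u_{t,j}^2]\le2I(\xi_{t,j};W_t\mid W_1,\dots,W_{t-1})$. The coordinates of $\xi_t$ are independent, so these mutual informations sum over $j$ to at most $b\ln2$.

The average over $j\notin A$ of the divergences is thus at most $4(\ln2)\varepsilon^2(n-1)b/d\le1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$.

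Now average over the random string and over a uniform pair $(A,j)$. For each $t\le n$,
$$
\mathbb E\big[\mathbb P_A(j\in\hat Z_t)+\mathbb P_{A\cup\{j\}}(j\notin\hat Z_t)\big]\ge\tfrac12 .
$$
The first term averages to the mean of $|\hat Z_t\setminus A|/(d-s+1)$, and $d-s+1\ge s$. The second averages to the mean of $|Z\setminus\hat Z_t|/s$ for a uniform set $Z$ of size $s$. Summing over $t$ proves the lemma. ∎

**Part (i).** Set
$$
d=\lfloor K/M\rfloor-1,\qquad q=2/\beta,\qquad\varepsilon^2=\min\Big\{\frac14,\frac d{6bT}\Big\},\qquad\tau=\varepsilon^{1/(q-1)}.
$$
Then $d\ge\max\{2,K/(2M)\}$. The list contains $M$ copies of each $\tau e_j$, and its remaining entries, at least $M$ of them, are $0$. Take
$$
\ell_t(\theta)=\frac1q|\xi_t^\top\theta|^q-\xi_t^\top\theta .
$$
For $q=2$, this is $\frac12(1-\xi_t^\top\theta)^2$ up to a constant.

Assumption (A1) holds with $G=2$. The Bregman divergence of $|u|^q/q$ between $u$ and $u'$ is at least $2^{2-q}|u-u'|^q/q\ge4^{-q}|u-u'|^q$. Since $|W|\le2|\xi_t^\top(\theta-\theta')|$, assumption (A2) holds with $\alpha=1/64$.

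For $|Z|\le1$ we have $\mathbb E_Z[(\xi_t^\top\theta)^2]=\|\theta\|_2^2$. So the risk is at least $\|\theta\|_2^q/q-\varepsilon\mathbf 1_Z^\top\theta$, with equality on the coordinate axes. Its minimizer is $\tau\mathbf 1_Z$, which appears at least $M$ times in the list. Let $\hat Z_t=\{j:\hat\theta_{t,j}\ge\tau/4\}$.

- If $Z=\{j\}$ and $j\notin\hat Z_t$, the risk is at least $-\tau^q/4$, while its minimum is $-(1-1/q)\tau^q\le-\tau^q/2$. The excess risk is at least $\tau^q/4$.
- If $Z=\emptyset$, the excess risk is at least $(\tau/4)^q|\hat Z_t|/q$.

Lemma A.2 with $s=1$ and $n=T$ gives a set $Z$ with $\mathbb E[R_T(\tau\mathbf 1_Z)]\ge4^{-q-1}\tau^q/q$. Since $\tau^q=(\varepsilon^2)^{1/(2-\beta)}$, part (i) follows.

**Part (ii).** Take $\varepsilon=\mu/G$ and
$$
\ell_t(\theta)=\frac\mu2\|\theta\|_2^2-\frac G2\xi_t^\top\theta .
$$
Assumption (A3) holds with $L=\mu$. Let $\hat Z_t=\{j:\hat\theta_{t,j}\ge1/4\}$. The excess risk in round $t$ is
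$$
\frac\mu2\Big\|\hat\theta_t-\frac12\mathbf 1_Z\Big\|_2^2\ \ge\ \frac\mu{32}\,|\hat Z_t\triangle Z| .
$$
Apply Lemma A.2 with $n=\min\{T,1+\lfloor d/(6b\varepsilon^2)\rfloor\}$. Later rounds have nonnegative excess risk. So some $Z$ with $|Z|\le s$ satisfies $\mathbb E[R_T(\frac12\mathbf 1_Z)]\ge\mu sn/(128T)$, which is the claim. ∎

### A.7. Finite precision

Each stage was analysed for an arbitrary reference sequence that is independent of its own coins. Deterministic rounding in one stage therefore does not affect the guarantees of later stages. It remains to check the three kinds of stored real numbers.

*Counters.* Feed Algorithm 1 multiples of $1/T$ in $[-1,1]$ that underestimate the gains by at most $2/T$. Then (1) holds with $\Delta+2$, and the true value of a schedule is at least its rounded value. The algorithm only adds and compares. Since $0\le y^l_t\le1$, its counters are multiples of $1/T$ of size $O(T+\Lambda)$. The sampling probabilities $\nu_l<1$ are powers of two, and used coins are not stored.

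*Weights.* Lemma A.1 uses only (7) and the fact that the weights sum to one. Inequalities (7) tolerate a relative error $\zeta/4$ in each new weight, because $(1-\zeta)(1-\zeta/4)\ge e^{-2\zeta}$. Each exact update gives weights of at least $\zeta/(m+1)$. Hence $O(\ln(m/\zeta))$ bits per weight suffice.

*Gradient descent iterates.* Rounding the iterates to accuracy $\varepsilon$ and reading the derivatives to accuracy $G\varepsilon$ changes the regret bound by $O(GT^2\varepsilon)$. Taking $\varepsilon=T^{-2}$ adds $O(1)$ to $\Delta$ in (12).

The predictions are determined by these stored numbers. Indices and times take logarithmically many bits, and each hash matrix takes $O(\ln^2(2d))$ bits. This proves the stated memory bounds. ∎
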